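# A Transition at 1/e for the Model Orders Attainable by Repartitioning Gaussian Data Records

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A model order selected by a Bayesian predictive density depends on which $L$ of the $M$ available data records are used for estimation. We study the set of all orders, from the true one upward, that the same data can produce as this choice varies. The models are nested and linear, the noise is white Gaussian with known variance, and the true order is fixed and detectable. The set undergoes a transition at $L/M=1/e$. Below this value, overparametrization obeys a geometric tail bound for all partitions simultaneously, whatever the numbers of records and candidate models. Suppose next that at least $M$ candidates lie above the true order. If $L/M$ tends to a limit in $(1/e,1)$, the number of attainable orders grows linearly in $M$, and a rounded linear program finds a partition that gives an order proportional to $M$. If $L=\lfloor M/e\rfloor$, the number of attainable orders grows as $\sqrt{M/\ln M}$, and the largest one, divided by $2.63\ldots M/\ln M$, converges to the arcsine law. Least squares hold-out validation, in contrast, can be driven to an order proportional to $M$ at every fixed estimation fraction.**

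## I. Introduction

Bayesian model selection with noninformative priors commonly begins by dividing the data. One part makes the priors proper, and the predictive density of the other part ranks the models [4], [9], [14]. Djurić and Kay [9] developed this approach for multiple data records and nested linear models. They observed that even with two records the selected order can depend on the division, and they removed the dependence by averaging over partitions. Later work has examined averages and votes [7], [21] and the extreme values of a Bayes factor over training samples [5], [8].

With $L$ estimation records out of $M$, the construction in [9] supplies $\binom ML$ sequential estimators, all equally legitimate. We ask which orders they return on a single data set. The answer measures how arbitrary a reported order is. It also shows what can be obtained by someone who chooses the partition after seeing the data.

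For a partition fixed in advance, overparametrization is bounded in probability at every fixed ratio $L/M<1$. The collection of all partitions behaves differently. Under the Gaussian assumptions of Section II, with at least $M$ candidate models above the true one, we obtain the following orders of magnitude in probability.

| Estimation fraction | Number of attainable orders at or above the true one | Largest overparametrization |
|---|---|---|
| $L/M\to\alpha\in(0,1/e)$ | bounded, with a geometric limit law | bounded |
| $L=\lfloor M/e\rfloor$ | $\sqrt{M/\ln M}$, with a half-normal limit law | $M/\ln M$, with an arcsine limit law |
| $L/M\to\alpha\in(1/e,1)$ | $M$ | $M$ |

The reason is that the predictive criterion carries two penalties. One is the constant $\ln(M/L)$ per parameter. The other is the noise energy fitted in the estimation records, and a well balanced partition can almost cancel it. What remains is a random walk whose drift changes sign at $L/M=1/e$. Every attainable order is a point at which this walk reaches a new maximum. Our main work is to prove a converse and to find, near the transition, the sharp dimension at which the supply of partitions runs out.

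Section II states the problem, and Section III gives bounds valid for every $M$. The transition is derived in Section IV. Section V treats the computation of unfavorable partitions and the use of few validation records. Section VI contains comparisons with hold-out validation and with earlier work, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We observe independent records of length $N$,

$$\mathbf y_j=\mathbf H_m\theta_m+\mathbf e_j,\qquad \mathbf e_j\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\qquad j=1,\dots,M, \tag{1}$$

where $\sigma^2$ is known. The candidate matrices $\mathbf H_1,\dots,\mathbf H_q$ have nested column spaces of dimensions $1,\dots,q$, with orthogonal projections $\mathbf P_1,\dots,\mathbf P_q$. Put $\mathbf P_0=\mathbf 0$ and $Q=q-m\ge1$.

Let $1\le L<M$. Throughout, $S$ denotes an $L$-element subset of $\{1,\dots,M\}$. Write $\mathbf y^{(S)}$ for the sum of the records in $S$ and $\mathbf y^{(M)}$ for the sum of all records. With flat priors, maximizing the predictive density of the remaining records gives the sequential estimator [9, eq. (21)]

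$$\hat m(S)=\arg\min_{1\le k\le q}\Big\{-\mathbf y^{(M)^T}\mathbf P_k\mathbf y^{(M)}+\frac ML\mathbf y^{(S)^T}\mathbf P_k\mathbf y^{(S)}+kM\sigma^2\ln\frac ML\Big\}. \tag{2}$$

Ties have probability zero and are ignored. Our object is the random set

$$\mathcal A=\{k\ge0:\ \hat m(S)=m+k\text{ for some }S\},$$

with the convention $\max\emptyset=0$. We use the notation

$$a=\frac LM,\qquad \lambda=\ln\frac ML,\qquad d=1-\lambda,\qquad \Lambda=\ln\binom ML .$$

If $a\to\alpha\in(0,1)$, then $\Lambda\sim Mh(\alpha)$, where $h(x)=-x\ln x-(1-x)\ln(1-x)$.

In all asymptotic statements $M\to\infty$, the true order $m$ is fixed, and

$$M\eta\to\infty,\qquad \eta=\theta_m^T\mathbf H_m^T(\mathbf P_m-\mathbf P_{m-1})\mathbf H_m\theta_m/\sigma^2. \tag{3}$$

Thus a fixed positive partial signal-to-noise ratio $\eta$ suffices. All other quantities may depend on $M$. Since $q\le N$, the condition $Q\ge M$, where imposed, requires the record length to exceed the number of records. "With high probability" means with probability tending to one.

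## III. The Finite-Sample Case

For $1-m\le i\le Q$, let the unit vector $\mathbf v_i$ span the range of $\mathbf P_{m+i}-\mathbf P_{m+i-1}$. The variables $g_{ij}=\mathbf v_i^T\mathbf y_j/\sigma$ are independent Gaussians of unit variance, and they have mean zero for $i\ge1$. With $s^2=Ma(1-a)$, define

$$Z_i=\frac1{\sqrt M}\sum_jg_{ij},\qquad Z_i(S)=\frac1{\sqrt L}\sum_{j\in S}g_{ij},\qquad U_i(S)=\frac1s\sum_j(1_{\{j\in S\}}-a)g_{ij}.$$

Then

$$Z_i(S)=\sqrt a\,Z_i+\sqrt{1-a}\,U_i(S). \tag{4}$$

The coefficients of $U_i(S)$ sum to zero. Hence the families $U_i(\cdot)$ are independent over $i$ and independent of $\mathcal Z=(Z_i)_i$, and each $U_i(S)$ is standard normal.

Let $T_k(S)$ be the decrease of the criterion (2) from order $m$ to order $m+k$, divided by $M\sigma^2$. For $k\ge0$,

$$T_k(S)=W_k-V_k(S),\qquad W_k=\sum_{i=1}^k(Z_i^2-\lambda),\qquad V_k(S)=\sum_{i=1}^kZ_i(S)^2. \tag{5}$$

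The random walk $W$ does not depend on $S$, and its steps have mean $d$ and variance $2$. When convenient we continue it beyond $Q$ with independent steps. Write $\bar W_k=\max_{0\le l\le k}W_l$, and define the set of *ladder indices*

$$\mathcal R=\{0\}\cup\{1\le k\le Q:\ W_k>\bar W_{k-1}\}.$$

*Proposition 1:* For all $M$, $L$, $Q$, $\theta_m$ and $k\ge1$:

1) $\mathcal A\subseteq\mathcal R$.
2) If $L<M/e$, then $\mathcal P(\max\mathcal A\ge k)\le\mathcal P(\max\mathcal R\ge k)\le(\lambda e^{1-\lambda})^{k/2}$.
3) For fixed $S$, $\mathcal P(\hat m(S)\ge m+k)\le a^{k/8}$. Consequently, $\mathcal P(\max\mathcal A\ge k)\le e^{\Lambda-\lambda k/8}$.

*Proof:* Since $V_k(S)$ is nondecreasing in $k$, the inequality $T_k(S)>T_l(S)$ with $0\le l<k$ implies $W_k>W_l$. This proves 1).

For 2), put $t=(1-1/\lambda)/2>0$ and $\psi=Ee^{tW_1}=(\lambda e^{1-\lambda})^{1/2}<1$. If $\max\mathcal R\ge k$, the nonnegative martingale $e^{tW_l}\psi^{-l}$ reaches $\psi^{-k}$. This has probability at most $\psi^k$.

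For 3), note that $Z_1^2-Z_1(S)^2$ is $2\sqrt{1-a}$ times a product of two independent standard normals. Since $(3+a)/4\ge a^{1/4}$,

$$Ee^{T_1(S)/4}=a^{1/4}\Big(\frac{3+a}4\Big)^{-1/2}\le a^{1/8}.$$

Apply the same argument to the supermartingale $e^{T_l(S)/4}a^{-l/8}$, and then sum over $S$. ◇

The last supermartingale also gives, for fixed $S$,

$$\mathcal P\Big(\max_{l\ge0}T_l(S)\ge x\Big)\le e^{-x/4}. \tag{6}$$

We need one fact about orders below $m$. Let $T_-(S)=\max_{k<0}T_k(S)$, taken as $-\infty$ if $m=1$. By (4) and the Cauchy–Schwarz inequality, $Z_i(S)^2\le Z_i^2+U_i(S)^2$. Therefore

$$T_-(S)\le Z_0(S)^2-Z_0^2+m\lambda+\sum_{i<0}U_i(S)^2\le m\lambda+\sum_{i\le0}U_i(S)^2. \tag{7}$$

The last sum is $\chi^2_m$ whenever $S$ is chosen using only the coordinates $i\ge1$. If $S$ is fixed and $a\to\alpha\in(0,1)$, the middle expression tends to $-\infty$ in probability, by (3) and (4).

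## IV. The Many-Data-Record Case

We now ask which ladder indices are attainable. The first step is to show that the partition can place $\mathbf U(S)=(U_1(S),\dots,U_k(S))^T$ in a very small target.

*Lemma 1:* Let $a\to\alpha\in(0,1)$ and $0<\delta<1$. There are $c,C>0$ such that the following holds for large $M$ and $1\le k\le cM$. If a box $\mathcal B\subset\mathbb R^k$ lies in the ball $\|\mathbf z\|\le c\sqrt M$ and has volume at least $e^{-(1-\delta)\Lambda}$, then

$$\mathcal P(\mathbf U(S)\notin\mathcal B\text{ for all }S)\le Ck/M.$$

*Proof:* See Appendix A.

To select exactly the order $m+k$, the noise energy must fit under every gap $W_k-W_l$. For $k\in\mathcal R$, call $b_1,\dots,b_k\in(0,1]$ a *budget* if

$$\sum_{i=l+1}^kb_i\le W_k-W_l,\qquad 0\le l<k. \tag{8}$$

The *cost* $\Gamma_k$ is the minimum of $\frac12\sum_i\ln(1/b_i)$ over all budgets, with $\Gamma_0=0$. It depends only on $\mathcal Z$.

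*Lemma 2:* Let $a\to\alpha\in(0,1)$ and $0<\delta<1$. There are $c,C>0$ and functions $\pi_M$ of $\mathcal Z$, with $\pi_M\to0$ in probability, such that for large $M$

$$\mathcal P(k\notin\mathcal A\mid\mathcal Z)\le C(k+1)/M+\pi_M$$

for every $k\in\mathcal R$ with $k\le cM$ and $\Gamma_k\le(1-\delta)\Lambda$.

*Proof:* Fix a set $S_0$. Let $F$ be the event that $T_-(S_0)<0$ and that, for all $1\le i\le\min(M,Q)$,

$$\max_{l\ge i}T_l(S_0)-T_i(S_0)\le M^{1/4},\qquad Z_i^2\le M^{1/4},\qquad \sum_{l=1}^iZ_l^2\le2i+M^{1/4}. \tag{9}$$

By (6), (7) and Chernoff bounds, $\mathcal P(F)\to1$. Put $\pi_M=\mathcal P(F^c\mid\mathcal Z)$ and condition on $\mathcal Z$. We may assume the last two conditions in (9), since otherwise $\pi_M=1$.

Take a budget of minimum cost, and require

$$Z_i(S)^2<b_i\quad(1\le i\le k),\qquad M^{1/4}<Z_{k+1}(S)<M^{1/4}+1. \tag{10}$$

If $k=Q$, omit everything that concerns indices above $k$. By (4), these requirements define a box for the variables $U_i(S)$ of volume at least $e^{-\Gamma_k}$. By (9), the box lies within distance $O(\sqrt k+M^{1/4})$ of the origin. For small $c$, Lemma 1 supplies a set satisfying (10), except with probability $C(k+1)/M$. Let $S$ be the first such set in a fixed ordering.

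By (8) and (10), $T_k(S)>T_l(S)$ for $0\le l<k$. In particular $T_k(S)\ge0$. Moreover,

$$T_{k+1}(S)-T_k(S)\le M^{1/4}-M^{1/2}.$$

Given $\mathcal Z$, the choice of $S$ uses only $U_1(\cdot),\dots,U_{k+1}(\cdot)$. The remaining $U_i(S)$ therefore have the same conditional law as the $U_i(S_0)$. Except with probability $\pi_M$, we thus have $T_-(S)<0$ and $T_l(S)-T_{k+1}(S)\le M^{1/4}$ for all $l>k$. Then $k$ maximizes $T(S)$. ◇

The next two lemmas estimate the costs and the number of the ladder indices. Put

$$\epsilon=\max(d,M^{-1/2}),\qquad R(x)=|\mathcal R\cap[0,x]|.$$

Let $\mu$ be the expected first positive value of the random walk with steps $\chi_1^2-1$. It is an absolute constant in $(0,2]$.

*Lemma 3:* Let $a\to\alpha\in(0,1)$, and consider the indices $k\in\mathcal R\cap[0,M]$.

1) With high probability, all of them satisfy $\Gamma_k\le3k\ln M$.
2) If $d\ge M^{-1/4}$, then with high probability all of them satisfy $\Gamma_k\le\frac k2\ln(4/d)+M/\ln M$.
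3) If $\alpha=1/e$ and $d<M^{-1/4}$, all but $O_p(\epsilon M/\ln^2M)$ of them satisfy $\Gamma_k\le\frac k2\ln(2\epsilon^{-1}\ln^5M)+M/\ln M$.

*Lemma 4:* Let $a\to\alpha\in[1/e,1)$, and let $n\le Q$ be a deterministic sequence with $\bar W_n\to\infty$ in probability. Then $R(n)\ge\bar W_n/3$ with high probability. If $\alpha=1/e$, then $\mu R(n)/\bar W_n\to1$ in probability.

*Proofs:* See Appendix B.

We can now describe the three regimes. Below the transition, the inclusion in Proposition 1 becomes an equality.

*Proposition 2:* If $a\to\alpha\in(0,1/e)$ and $Q\to\infty$, then $\mathcal P(\mathcal A=\mathcal R)\to1$. Furthermore, for $j\ge1$,

$$\mathcal P(|\mathcal A|=j)\to p(1-p)^{j-1},\qquad p=\exp\Big\{-\sum_{n\ge1}\frac1n\,\mathcal P\Big(\chi_n^2>n\ln\frac1\alpha\Big)\Big\}.$$

*Proof:* By Proposition 1, $\max\mathcal R=O_p(1)$. By part 1) of Lemma 3, all costs are $O_p(\ln M)$. Lemma 2 and a union bound over a bounded range of indices give the first claim.

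A random walk never becomes positive with probability $\exp\{-\sum_n\mathcal P(W_n>0)/n\}$ [10, Sec. XII.7]. By the strong Markov property, the number of its ladder indices, including $0$, is geometric with this parameter. The parameter is continuous in $\lambda>1$, and truncation at $Q$ has a vanishing effect by Proposition 1. ◇

Near the transition the ladder indices extend much farther, and the number of partitions limits which of them can be reached. The cutoff is

$$K=\frac{2\Lambda}{\ln(1/\epsilon)}. \tag{11}$$

*Proposition 3:* Suppose that $a\to1/e$, $Q\ge M$, and $d\sqrt{K/2}\to\beta\in(-\infty,\infty]$.

1) For every $0<\delta<1$, $\mathcal P(\max\mathcal A>(1+\delta)K)\to0$, whereas the fraction of $\mathcal R\cap[0,(1-\delta)K]$ that belongs to $\mathcal A$ tends to one in probability.

2) If $\beta$ is finite, then $K\sim4h(1/e)M/\ln M$. With $B$ a standard Brownian motion,

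$$\Big(\frac{\max\mathcal A}K,\ \frac{\mu|\mathcal A|}{\sqrt{2K}}\Big)\longrightarrow\Big(\arg\max_{0\le t\le1}\{B(t)+\beta t\},\ \max_{0\le t\le1}\{B(t)+\beta t\}\Big)$$

in distribution.

3) If $\beta=\infty$, then $\max\mathcal A/K\to1$ and $\mu|\mathcal A|/(dK)\to1$ in probability.

*Proof:* See Appendix C.

The choice $L=\lfloor M/e\rfloor$ has $d=O(1/M)$, so that $\beta=0$. The maximum of $B$ is half-normal, and its location has the arcsine law. Hence

$$\mathcal P\Big(\max_S\hat m(S)-m\le x\,\frac{4h(1/e)M}{\ln M}\Big)\to\frac2\pi\arcsin\sqrt x,\qquad 0<x<1, \tag{12}$$

where $4h(1/e)=2.63\ldots$. Part 3) shows how abruptly the linear regime begins. Just above the critical window the largest order is asymptotic to $2h(1/e)M/\ln(1/d)$, and the coefficient of $M$ vanishes only logarithmically as $d\downarrow0$.

*Proposition 4:* If $a\to\alpha\in(1/e,1)$ and $Q\ge M$, then $\max\mathcal A/M$, $|\mathcal A|/M$ and $M/|\mathcal A|$ are bounded in probability.

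*Proof:* The first two bounds follow from part 3) of Proposition 1. For the third, fix a small $\kappa>0$. By Lemma 4 and the law of large numbers, $R(\kappa M)\ge d\kappa M/4$ with high probability. By part 2) of Lemma 3, all these ladder indices have cost at most $\Lambda/2$ with high probability. Apply Lemma 2 with $\delta=1/2$, followed by Markov's inequality. The probability that more than half of them are unattainable is at most $2C\kappa+o(1)$. Thus

$$\limsup\mathcal P(|\mathcal A|<d\kappa M/8)\le2C\kappa .$$

The constant $C$ does not depend on $\kappa$, which can be taken arbitrarily small. ◇

## V. Consequences for Estimation-Validation

Part 2) of Proposition 1 uses only that $V_k(S)$ is nondecreasing. It therefore covers any data-dependent choice of a nonempty estimation set of size at most $L$. It also covers geometric averages of predictive densities over any data-dependent family of such sets. For $L=1$, the walk $W$ is the minimum description length criterion up to sign and normalization, and the bound becomes $(e\ln M/M)^{k/2}$. This is a further reason for the small values of $L$ recommended in [9].

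Above the transition, which includes the equal split, an unfavorable partition is easy to compute.

*Lemma 5:* Let $a\to\alpha\in(0,1)$ and $Q\ge M$. There is $c>0$ with the following property. Let $k=\lfloor\kappa M\rfloor$ with fixed $0<\kappa\le c$, and let $\mathbf z\in\mathbb R^k$ be a function of $Z_1,\dots,Z_k$ with $\|\mathbf z\|\le c\sqrt M$ with high probability. One linear program and a rounding pass, using only the coordinates $1,\dots,k$, produce with high probability a set $S$ such that $\|\mathbf U(S)-\mathbf z\|\le2k/s$.

*Proof:* See Appendix A.

*Proposition 5:* If $a\to\alpha\in(1/e,1)$ and $Q\ge M$, there is $c'>0$ such that this procedure, with a suitable target, finds a set with $\hat m(S)\ge c'M$ with high probability.

*Proof:* Take $z_i=-\sqrt{a/(1-a)}\,Z_i$. By (4), $V_k(S)\le4k^2/L$, which is at most $dk/4$ for small $\kappa$. Hence $T_k(S)\ge(3/4+o_p(1))dk$. On the other hand, $T_l(S)\le W_l\le(1/2+o_p(1))dk$ uniformly over $0\le l\le k/2$, and (7) bounds $T_-(S)$. It follows that $\hat m(S)>m+k/2$ with high probability. ◇

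The procedure uses $m$ only to skip the first $m$ coordinates. Since the proof does not use (3), any fixed upper bound on $m$ can take its place.

When few records are kept for validation, the largest order grows faster than $M$, and the union bound of Proposition 1 is sharp.

*Proposition 6:* Let $r=M-L\ge1$ satisfy $r=o(M)$, and let $Q\ge8M\ln(M/r)$. Then

$$\frac{\max\mathcal A}{8M\ln(M/r)}\to1\quad\text{in probability.}$$

*Proof:* See Appendix D.

Thus the choice of a single validation record can produce an order asymptotic to $8M\ln M$, although only $M$ partitions are available.

## VI. Relation to Other Schemes and Earlier Results

It is natural to ask whether ordinary hold-out validation also has a safe range of estimation fractions. Its estimator is

$$\hat m_{\rm HO}(S)=\arg\min_k\sum_{j\notin S}\big\|\mathbf y_j-\mathbf P_k\mathbf y^{(S)}/L\big\|^2 .$$

*Proposition 7:* If $a\to\alpha\in(0,1)$ and $Q\ge M$, there is $c'>0$ such that the procedure of Lemma 5 finds a set with $\hat m_{\rm HO}(S)\ge c'M$ with high probability.

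*Proof:* Including coordinate $i$ lowers the criterion by $\sigma^2(1-a)$ times

$$\Big(Z_i-\sqrt{\tfrac a{1-a}}\,U_i(S)\Big)^2-\frac{U_i(S)^2}{a(1-a)}. \tag{13}$$

Take $\mathbf z=\mathbf 0$, so that $\|\mathbf U(S)\|^2\le4\kappa k/(a(1-a))$. By the Cauchy–Schwarz inequality, the sum of (13) over $1\le i\le l$ equals $l+O(\sqrt\kappa\,k)+o_p(k)$, uniformly in $l\le k$. In the same units, an order below $m$ improves on $m$ by at most $\sum_{i\le0}U_i(S)^2/(a(1-a))=O_p(1)$. For small $\kappa$, the order $m+k$ therefore beats every order up to $m+k/2$. ◇

The protection below $1/e$ comes from the term $k\ln(M/L)$, which arises from integrating over the parameters and is absent from the hold-out criterion.

The closest Bayesian work we know is that of Clare [8] and of Betancourt, Clare and Pericchi [5]. They bound a Bayes factor between two hypotheses by optimizing over training samples. Part 1) of Proposition 1 is an inequality of that kind. Morrison *et al.* [13] enumerate all partitions to find the most demanding validation set. The consistency results in [7], [9], [16], [21] concern preassigned or random partitions and averages or votes over them. We know of no earlier description of the set of selected orders or of its growth with $M$.

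Random walks were used to describe penalized order selection by Shibata [17] and by Woodroofe [20], who made the connection with generalized arcsine laws. The critical value $\lambda=1$ is the minimal penalty of Birgé and Massart [6]. These results describe the walk $W$. Propositions 2–4 add that repartitioning realizes its ladder indices, and Proposition 3 locates the dimension (11) at which this stops. In particular, the scale in (12) is set by the number of partitions, and it does not change when more candidate models are added.

Lemma 1 belongs to the second moment approach to random partitioning and subset sums [1], [12], [18]. Turner, Meka and Rigollet [18] obtain sharp bounds for balancing Gaussian vectors with free signs. Here the cardinality is prescribed and the target is off center. We handle these features by combining the second moment method with randomized rounding [15]. The vertex argument in Lemma 5 is classical in discrepancy theory [2]. A general account of the choice of training samples is given in [3].

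## VII. Conclusion

For nested linear models in white Gaussian noise of known variance, the dependence of the predictive order estimate on the partition changes character at $L/M=1/e$. For fixed fractions below this value, overparametrization stays bounded in probability even if the partition is chosen after seeing the data. For fixed fractions above it, and with enough candidate models, the same data support a number of different orders proportional to $M$. Sharp asymptotics were obtained in the critical window, just above it, and when $L/M\to1$.

For a fixed fraction in $(1/e,1)$ we have found the rate of growth but not the leading constant. We have not described the attainable orders below $m$, and we have not treated unknown variance or non-Gaussian noise.

## Appendix A

*Proof of Lemma 1:* Write $\mathbf g_j=(g_{1j},\dots,g_{kj})^T$. Reserve the first $2n$ records as $n=\lfloor\gamma M\rfloor$ consecutive pairs. Put

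$$M'=M-2n,\qquad L'=L-n,\qquad a'=L'/M',\qquad s'^2=M'a'(1-a').$$

Then $s'\le s$. Fix $0<\gamma<\frac12\min(\alpha,1-\alpha)$ so small that, for large $M$,

$$\frac n{s'^2}\le\frac12,\qquad \ln\binom{M'}{L'}\ge\Big(1-\frac\delta4\Big)\Lambda,\qquad n\ln2+Mh(2\gamma)\le\frac{\delta\Lambda}4. \tag{A-1}$$

The constant $c$ will be taken small in terms of $\alpha$, $\delta$ and $\gamma$.

We consider only sets $S$ made of one record from each pair, indicated by $\xi\in\{-1,1\}^n$, and an $L'$-element subset $J$ of the other records. For these sets,

$$s\,\mathbf U(S)=\mathbf t+\mathbf D\xi+s'\mathbf X_J, \tag{A-2}$$

where $\mathbf D$ has columns $(\mathbf g_{2j-1}-\mathbf g_{2j})/2$ and

$$\mathbf t=\big(\tfrac12-a\big)\sum_{j\le2n}\mathbf g_j+(a'-a)\sum_{j>2n}\mathbf g_j,\qquad \mathbf X_J=\frac1{s'}\sum_{j>2n}(1_{\{j\in J\}}-a')\mathbf g_j .$$

By orthogonality of the coefficients, $\mathbf t$, $\mathbf D$ and the family $(\mathbf X_J)$ are independent. Each $\mathbf X_J$ has the standard normal density $\phi$ on $\mathbb R^k$.

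*Step 1: A fractional solution.* For small $c$, except with probability exponentially small in $M$,

$$\|\mathbf D\|\le\sqrt n,\qquad \|\mathbf t\|\le n/8,\qquad \|\mathbf D^T\mathbf u\|_1\ge n/4\ \text{ for all unit vectors }\mathbf u. \tag{A-3}$$

The first bound holds because the norm of a $k\times n$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+x$ with probability exponentially small in $x^2$ [19, Sec. 7.3]. The second holds because $\mathbf t$ has covariance at most $M\mathbf I$.

For the third, $\|\mathbf D^T\mathbf u\|_1$ is a sum of $n$ independent half-normal variables of mean $1/\sqrt\pi>1/2$. It is below $n/2$ with probability exponentially small in $n$. Take a union bound over a $1/4$-net of the sphere with at most $9^k$ points. Passing from the net to the sphere loses at most $\sqrt n\|\mathbf D\|/4\le n/4$.

Now fix $\mathbf t$ and $\mathbf D$ satisfying (A-3). The convex set $\mathbf D[-1,1]^n$ has support function $\|\mathbf D^T\mathbf u\|_1$, so it contains the ball of radius $n/4$. For small $c$ we have $s\|\mathbf z\|\le n/8$ on $\mathcal B$. Hence each $\mathbf z\in\mathcal B$ admits $\mathbf p(\mathbf z)\in[-1,1]^n$ with

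$$\mathbf t+\mathbf D\mathbf p(\mathbf z)=s\mathbf z .$$

We take the solution of least norm.

*Step 2: A weight function.* Draw $\mathbf z$ uniformly from $\mathcal B$. Given $\mathbf z$, draw independent signs $\xi_j$ with means $p_j(\mathbf z)$. Put

$$\mathbf w=(s\mathbf z-\mathbf t-\mathbf D\xi)/s'=\mathbf D(\mathbf p(\mathbf z)-\xi)/s'.$$

Hoeffding's lemma, (A-1) and (A-3) give the first of the bounds

$$Ee^{\mathbf u^T\mathbf w}\le e^{\|\mathbf u\|^2/4}\quad(\mathbf u\in\mathbb R^k),\qquad Ee^{\|\mathbf w\|^2/2}\le2^{k/2}. \tag{A-4}$$

The second follows by averaging the first over a standard normal $\mathbf u$.

With $\mathbf z_\xi(\mathbf w)=(\mathbf t+\mathbf D\xi+s'\mathbf w)/s$, the density of $\mathbf w$ is

$$f(\mathbf w)=\frac{(s'/s)^k}{\operatorname{vol}\mathcal B}\sum_{\xi:\ \mathbf z_\xi(\mathbf w)\in\mathcal B}\mathcal P\big(\xi\mid\mathbf z_\xi(\mathbf w)\big)\le2^ne^{(1-\delta)\Lambda}. \tag{A-5}$$

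Let $Y$ be the average of $f(\mathbf X_J)/\phi(\mathbf X_J)$ over all $J$. Then $EY=1$. By (A-2), $Y>0$ implies that $\mathbf U(S)\in\mathcal B$ for some $S$. By Chebyshev's inequality, it suffices to prove $EY^2\le1+O(k/M)$.

*Step 3: The second moment.* For independent uniform $J$ and $J'$, the correlation of $\mathbf X_J$ and $\mathbf X_{J'}$ is $\rho=(|J\cap J'|-L'^2/M')/s'^2$. Hoeffding's inequality for sampling without replacement [11] gives

$$\mathcal P(|\rho|\ge x)\le2e^{-2x^2s'^4/L'}\le2e^{-c_0Mx^2}, \tag{A-6}$$

where $c_0>0$ depends only on $\alpha$. We have $EY^2=E\Psi(\rho)$, where $\Psi(\rho)$ is the expected product of the values of $f/\phi$ at two standard normal vectors with correlation $\rho$. For $|\rho|<1$, their joint density gives

$$\Psi(\rho)=(1-\rho^2)^{-k/2}\,E\exp\frac{2\rho\,\mathbf w^T\mathbf w'-\rho^2(\|\mathbf w\|^2+\|\mathbf w'\|^2)}{2(1-\rho^2)}, \tag{A-7}$$

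where $\mathbf w$ and $\mathbf w'$ are independent with density $f$. We distinguish three ranges.

Suppose first that $\rho^2\le1/2$. Drop the term $-\rho^2\|\mathbf w\|^2$ and average over $\mathbf w$ using (A-4). The remaining exponent is at most

$$\frac{\rho^2\|\mathbf w'\|^2}{4(1-\rho^2)^2}-\frac{\rho^2\|\mathbf w'\|^2}{2(1-\rho^2)}\le0.$$

Thus $\Psi(\rho)\le(1-\rho^2)^{-k/2}\le e^{k\rho^2}$. By (A-6), this range contributes at most $1+2k/(c_0M-k)$.

Suppose next that $\rho^2>1/2$ and $|\rho|\le1-\gamma$. The exponent in (A-7) is at most $(\|\mathbf w\|^2+\|\mathbf w'\|^2)/4$, so (A-4) gives $\Psi(\rho)\le(2/\gamma)^{k/2}$. This range contributes at most $2e^{-c_0M/2}(2/\gamma)^{k/2}$, which is exponentially small for small $c$.

Suppose finally that $|\rho|>1-\gamma$. The Cauchy–Schwarz inequality, (A-4) and (A-5) give

$$\Psi(\rho)\le\int f^2/\phi\le2^n(4\pi)^{k/2}e^{(1-\delta)\Lambda}.$$

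Fix $J$, and let $J'$ and $J''$ lie in this range with the same sign of $\rho$. The unit coefficient vectors of $\mathbf X_{J'}$ and $\mathbf X_{J''}$ are then within $2\sqrt{2\gamma}$ of each other. Hence $|J'\triangle J''|\le8\gamma s'^2\le2\gamma M$, and the range contains at most $2e^{Mh(2\gamma)}$ sets. By (A-1), it contributes at most $2(4\pi)^{k/2}e^{-\delta\Lambda/2}$. This too is exponentially small for small $c$. ◇

*Proof of Lemma 5:* Use the same decomposition with $\delta=1/2$ and one fixed $J$. The vector $\mathbf t+s'\mathbf X_J$ also has covariance at most $M\mathbf I$. By Step 1, the polytope

$$\{\mathbf p\in[-1,1]^n:\ \mathbf D\mathbf p=s\mathbf z-\mathbf t-s'\mathbf X_J\}$$

is nonempty with high probability. Find a vertex $\mathbf p$. At most $k$ of its coordinates differ from $\pm1$.

Round these coordinates one at a time. The two possible errors $\xi_j-p_j$ have opposite signs and magnitude at most $2$. Choose the one whose contribution to $\mathbf D(\xi-\mathbf p)$ has nonpositive inner product with the error accumulated so far. With high probability every column of $\mathbf D$ has squared norm at most $k$. Then $\|\mathbf D(\xi-\mathbf p)\|^2\le4k^2$, and (A-2) gives the claim. ◇

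## Appendix B

*Proof of Lemma 3:* A $\chi_1^2$ variable falls in an interval of length $x$ with probability at most $\sqrt x$. Conditioning on the past and summing over $k$, we find that, except with probability $1/M$,

$$W_k-\bar W_{k-1}\ge M^{-4}\quad\text{for all }k\in\mathcal R\cap[1,M]. \tag{B-1}$$

On this event $b_i=M^{-5}$ is a budget, which proves 1).

Put $n=\lceil M/\ln^3M\rceil$. For the other parts we choose $k_0\ge0$ with $k-n\le k_0\le k$, and set $b_i=M^{-5}/2$ for $i>k_0$ and $b_i=b_*$ for $i\le k_0$. By (B-1), this is a budget provided that

$$b_*(k_0-l)\le(W_k-W_l)/2,\qquad 0\le l<k_0. \tag{B-2}$$

For large $M$ its cost is at most $\frac k2\ln(1/b_*)+M/\ln M$.

For 2), take $k_0=\max(k-n,0)$ and $b_*=d/4$. By Kolmogorov's inequality, $\max_{l\le M}|W_l-dl|\le M^{2/3}$ with high probability. Since $dn\ge4M^{2/3}$ for large $M$, we have $W_k-W_l\ge d(k-l)/2$ for $l<k_0$. This gives (B-2).

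For 3), let $k_0$ be the largest multiple of $n$ below $k\ge1$, and put $\tau=\epsilon M/\ln^5M$. If $W_k\ge\bar W_{k_0}+\tau$, then (B-2) holds with $b_*=\tau/(2M)$, which gives the stated cost. Call the other ladder indices exceptional.

Given the past, the step after an exceptional index exceeds $1$ with probability at least $p_0=\mathcal P(\chi_1^2>3)$. For a given $k_0$, this happens at no more than $\lceil\tau\rceil$ exceptional indices, because their heights are more than $1$ apart and lie in an interval of length $\tau$. The expected number of exceptional indices for this $k_0$ is therefore at most $\lceil\tau\rceil/p_0$. There are $O(\ln^3M)$ values of $k_0$, and $\tau\to\infty$. Markov's inequality proves 3). ◇

*Proof of Lemma 4:* The maximum $\bar W_n$ is the sum of the first $R(n)-1$ ladder heights, that is, the successive increases of $\bar W$. These form an independent and identically distributed sequence, stopped at an independent geometric time if $d<0$. Since

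$$\mathcal P(\chi_1^2>x+y\mid\chi_1^2>x)\le e^{-y/2},\qquad x,y\ge0,$$

the heights have tails bounded by $e^{-y/2}$ for every $d$. Their mean $\mu_d$ is at most $2$, and their variance is uniformly bounded. By Kolmogorov's inequality, the strong law of large numbers holds for them uniformly in $d$. Thus $\bar W_n\to\infty$ forces $R(n)\to\infty$ and $\bar W_n/R(n)-\mu_d\to0$ in probability.

It remains to show that $\mu_d\to\mu$ as $d\to0$. Construct all the walks from the same variables $Z_i$. Almost surely, the walk with $d=0$ becomes positive and is nonzero at all positive times. Its first positive ladder index is therefore unchanged for sufficiently small $|d|$. The first height converges almost surely, and the tail bound gives convergence of the means. ◇

## Appendix C

*Proof of Proposition 3:* Note that $4\Lambda/\ln M\le K=o(M)$. If $\beta$ is finite, then $d=O(\sqrt{\ln M/M})$. Hence $\ln(1/\epsilon)\sim\frac12\ln M$, which gives the stated form of $K$. In this case Donsker's theorem yields

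$$W_{\lfloor tK\rfloor}/\sqrt{2K}\longrightarrow X(t)=B(t)+\beta t \tag{C-1}$$

in distribution on $[0,2]$. If $\beta=\infty$, Kolmogorov's inequality yields

$$W_{\lfloor tK\rfloor}/(dK)\longrightarrow t \tag{C-2}$$

uniformly on $[0,2]$, in probability. In both cases Lemma 4 applies with $n=\lfloor tK\rfloor$ for each fixed $t\in(0,2]$.

*No order beyond the cutoff is attainable.* Since $8h(1/e)<6$, Proposition 1 shows that $\max\mathcal A\le6M$ with high probability. Put $\omega=\ln(1/\epsilon)$, which tends to infinity. By Kolmogorov's inequality, with high probability $W_k\le dk+\omega\sqrt M$ for all $k\le6M$. Since $2\Lambda\ge M$ for large $M$, this implies

$$W_k\le2\omega^2\epsilon k,\qquad K\le k\le6M.$$

If $\hat m(S)=m+k$, then $V_k(S)\le W_k$. For fixed $S$ the variable $V_k(S)$ is $\chi_k^2$, and $\mathcal P(\chi_k^2\le xk)\le(ex)^{k/2}$. Consequently,

$$\mathcal P(\max\mathcal A>(1+\delta)K)\le o(1)+e^\Lambda\sum_{k>(1+\delta)K}(2e\omega^2\epsilon)^{k/2}=o(1)+e^{-(\delta+o(1))\Lambda}.$$

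*Almost every ladder index below the cutoff is attainable.* By passing to subsequences, we may assume that either $d\ge M^{-1/4}$ throughout or $d<M^{-1/4}$ throughout.

In the first case, part 2) of Lemma 3 gives, with high probability, $\Gamma_k\le(1-\delta/2)\Lambda$ for every ladder index $k\le(1-\delta)K$.

In the second case $\omega\ge\frac14\ln M$. Part 3) of Lemma 3 then gives the same bound with $O_p(\epsilon M/\ln^2M)$ exceptions. By Lemma 4, (C-1) and (C-2), the number $R((1-\delta)K)$ has exact order $\max(dK,\sqrt K)$ in probability. This is at least a constant times $\epsilon M/\ln M$, so the exceptions form a vanishing fraction.

Now apply Lemma 2. Since $K=o(M)$, the conditional expectation of the fraction of unattainable indices tends to zero in probability. Markov's inequality completes the proof of 1).

*The limit laws.* If $\beta=\infty$, then $\mu R(tK)/(dK)\to t$ in probability. Together with 1) and $\mathcal A\subseteq\mathcal R$, this proves 3).

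Let $\beta$ be finite. The maximizer $t^*$ of $X$ on $[0,1]$ is almost surely unique and lies in $(0,1)$. Hence the event

$$\max_{1-\delta\le t\le1+\delta}X(t)<\max_{0\le t\le1-\delta}X(t)$$

has probability tending to one as $\delta\downarrow0$. On the corresponding event for $W$, no ladder index lies between $(1-\delta)K$ and $(1+\delta)K$. Letting first $M\to\infty$ and then $\delta\downarrow0$ in 1), we obtain

$$\mathcal P(\mathcal A\subseteq\mathcal R\cap[0,K])\to1,\qquad R(K)-|\mathcal A|=o_p(\sqrt K). \tag{C-3}$$

By Lemma 4, $\mu|\mathcal A|=\bar W_{\lfloor K\rfloor}+o_p(\sqrt K)$.

The largest element $k^*$ of $\mathcal R\cap[0,K]$ is the maximizer of $W$ on $[0,K]$. By (C-1), Lemma 4 and monotonicity, the process $\mu R(tK)/\sqrt{2K}$ converges on $[0,1]$ to the running maximum of $X$, jointly with $k^*/K\to t^*$. That running maximum is strictly smaller than $X(t^*)$ at every time before $t^*$. Thus, for each $x>0$, the number of ladder indices in $[k^*-xK,k^*]$ has exact order $\sqrt K$ in probability. By (C-3), one of them is attainable with high probability. Therefore $\max\mathcal A=k^*+o_p(K)$, and 2) follows from (C-1). ◇

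## Appendix D

*Proof of Proposition 6:* Put $\ell=\ln(M/r)$. Then $\Lambda\sim r\ell\to\infty$ and $\lambda\sim1-a=r/M$. Part 3) of Proposition 1 gives the upper bound.

For the lower bound, fix $0<\nu<1$ and put $k=\lfloor8\nu^2M\ell\rfloor$. Bold symbols denote vectors of the coordinates $1,\dots,k$. Let $\mathbf u=\mathbf Z/\|\mathbf Z\|$, and use for validation the $r$ records with the largest values of $\mathbf u^T\mathbf g_j$.

The residuals $\mathbf g_j-\bar{\mathbf g}$ about the sample mean are independent of $\mathbf Z$, and

$$\mathbf U(S)=-\frac1{\sqrt{ar}}\sum_{j\notin S}(\mathbf g_j-\bar{\mathbf g}).$$

The mean of the $r$ largest among $M$ independent standard normals $x_j$ is $(1+o_p(1))\sqrt{2\ell}$. Indeed, for every $\delta>0$, with high probability more than $r$ of them exceed $(1-\delta)\sqrt{2\ell}$. The matching upper bound follows from Jensen's and Markov's inequalities applied to $r^{-1}\sum_je^{\sqrt{2\ell}\,x_j}$. Hence

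$$\mathbf u^T\mathbf U(S)=-(1+o_p(1))\sqrt{2r\ell}.$$

Given $\mathbf Z$, the residual components orthogonal to $\mathbf u$ play no part in the choice of $S$. The corresponding component of $\mathbf U(S)$ is therefore standard normal in dimension $k-1$. Since $r\ell=o(k)$, both $\|\mathbf U(S)\|^2$ and $\|\mathbf Z\|^2$ equal $(1+o_p(1))k$. By (4) and (5),

$$\begin{aligned}T_k(S)&=(1-a)\big(\|\mathbf Z\|^2-\|\mathbf U(S)\|^2\big)-2\sqrt{a(1-a)}\,\mathbf Z^T\mathbf U(S)-\lambda k\\&=\big(8\nu(1-\nu)+o_p(1)\big)\,r\ell .\end{aligned} \tag{D-1}$$

We must also show that this gain is not reached much earlier. Put $\Delta_i=Z_i^2-Z_i(S)^2$ and $\mathbf x^\pm=\mathbf Z\pm\mathbf Z(S)$, so that $\Delta_i=x_i^+x_i^-$. By (4), $\|\mathbf x^+\|^2=O_p(k)$ and $\|\mathbf x^-\|^2=O_p(r\ell)$.

The rule for choosing $S$ is invariant under orthogonal transformations of $\mathbb R^k$, and so is the joint law of $\mathbf x^+$ and $\mathbf x^-$. A coordinate of a uniform unit vector has fourth moment at most $3/k^2$. By the Cauchy–Schwarz inequality,

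$$E\Big[\sum_i\Delta_i^2\ \Big|\ \|\mathbf x^+\|,\|\mathbf x^-\|\Big]\le\frac3k\|\mathbf x^+\|^2\|\mathbf x^-\|^2=O_p(r\ell).$$

The same invariance makes the $\Delta_i$ exchangeable. Condition on their unordered values, and put $G_l=T_l(S)-(l/k)T_k(S)$. Then $EG_l^2\le\sum_i\Delta_i^2$, and $G_l/(k-l)$ is a martingale for $l<k$. Doob's inequality for $l\le\lceil k/2\rceil$, applied also to the reversed sequence, gives

$$\max_{0\le l\le k}|G_l|=O_p(\sqrt{r\ell}).$$

Combining this with (D-1) and (7), we find that with high probability $T_k(S)>T_l(S)$ for every $l\le\nu k$. Hence $\max\mathcal A\ge\nu k$ with high probability. Letting $\nu\uparrow1$ completes the proof. ◇
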